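# Tight Enclosures for Set-Membership Estimation: A Relaxation Order Polynomial in the Input Size in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchy of sums-of-squares (SOS) relaxations converges to the minimum enclosing ellipsoid of a set-membership estimate. We bound the order at which it becomes tight, without assuming convexity or a constraint qualification. Let a set in $\mathbb R^n$, not contained in a hyperplane, be given by $m$ integer polynomial inequalities of degree $D$ and bit size $\tau$, one of which is the unit ball. For $2^{-\tau}\le\varepsilon\le1$, order $(mD\tau)^{c(n)}/\sqrt\varepsilon$ gives relative accuracy $\varepsilon$. Degree bounds based on condition numbers are exponential in $\tau$. For fixed $n,m,D$, order $O(\tau^2/\sqrt\varepsilon)$ suffices, and $O(\tau/\sqrt\varepsilon)$ suffices if products of constraints are allowed. Planar examples attain both rates unless $\varepsilon$ is very small or close to one. The upper bounds follow from an effective form of Putinar's Positivstellensatz for polynomials of any degree. The method also gives denominators of degree $(D\tau)^{c(n)}$ in Hilbert's 17th problem for positive definite integer forms.

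**Keywords:** Set-Membership Estimation, Enclosing Ellipsoids, Effective Positivstellensatz

## 1. Introduction

Suppose that $N$ measurements of an unknown model $\theta\in\mathbb R^n$ have residuals $r_i(\theta)$ and noise bounds $\beta_i>0$. *Set-membership estimation* (SME) keeps every model that the data cannot rule out:
$$\mathcal S=\{\theta\mid \|r_i(\theta)\|\le\beta_i,\ i=1,\dots,N\}.\tag{SME}$$

**Enclosing Ellipsoids.** Tang, Lasserre and Yang (2024) summarize this set by its *minimum enclosing ellipsoid* (MEE). They compute it with the SOS hierarchy of Nie and Demmel (2005), and introduce a second hierarchy, the *generalized relaxed Chebyshev center* (GRCC), for ellipsoids of a prescribed shape. They prove that both converge as the order $\kappa$ grows. The cost depends on the order at which the enclosure becomes tight, which their analysis leaves open.

**Challenges.** Enclosure is certified by Putinar's Positivstellensatz (Putinar, 1993). The degree bounds of Baldi and Mourrain (2023) and Baldi et al. (2025) are polynomial in two condition numbers: the norm of the polynomial divided by its minimum on $\mathcal S$, and a Łojasiewicz constant of the constraints. In SME, both can be large.

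**Example 1 (Accurate Sensors).** If $\mathcal S$ has width $\beta$, a quadratic defining a tight ellipsoid has coefficients of order $\beta^{-2}$. The first condition number grows as the sensors improve.

**Example 2 (A Narrowly Rejected Model).** In pose estimation, a pose far from $\mathcal S$ may violate the noise bounds by only $\delta$. The second condition number then grows with $1/\delta$.

For data with $\tau$ bits, $\beta$ and $\delta$ can be as small as $2^{-\tau}$. The resulting bounds on $\kappa$ are exponential in the input size, even in the plane.

**Contributions.** We show that the dependence on precision is exponentially milder.

1. In fixed dimension, an order polynomial in the degree, number and bit size of the constraints, and in the inverse accuracy, suffices (Theorem 1 and Corollary 2). The semidefinite programs then have polynomial size.
2. If the degree and number of constraints are also fixed, the worst-case order is quadratic in the bit size. It is linear if products of constraints are allowed (Theorems 1, 9 and 10).
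3. Fix the dimension and the degree of polynomial residuals, and compare with noise bounds inflated by a fixed factor. The worst-case order is then logarithmic in the signal-to-noise ratio and independent of $N$ (Theorems 3 and 10).

**Paper Organization.** Section 2 states the upper bounds, Section 3 describes the three steps that prove them, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in Appendices A–E, and related work is in Appendix F.

## 2. Relaxation Order of the Minimum Enclosing Ellipsoid

Let
$$\mathcal S=\{\theta\in\mathbb R^n\mid g_1(\theta)\ge0,\dots,g_m(\theta)\ge0\},\qquad g_1=1-\|\theta\|^2 .$$
A larger ball is handled by rescaling, and an equality is written as two inequalities.

Let $\Sigma$ denote the SOS polynomials. Let $\mathcal Q_k$ be the set of sums $\sigma_0+\sum_i\sigma_ig_i$ with $\sigma_i\in\Sigma$ and every term of degree at most $k$. Define $\mathcal T_k$ in the same way, using all products of distinct constraints (Schmüdgen, 1991). Write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative.

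**Theorem 1 (Effective Positivstellensatz).** *There are constants $c=c(n)$ and $C=C(n,m,D)$ with the following property. Let $D,\tau\ge2$ be integers and $2^{-\tau}\le\varepsilon\le1$. Let $g_1,\dots,g_m,f$ be real polynomials of degree at most $D$ and norm at most $2^\tau$. Assume one of the following:*

- *(a) the $g_i$ have integer coefficients, and $|f|\le1$ on $\mathcal S$;*
- *(b) $|f|\le1$ on $\{\theta\mid g_i(\theta)\ge-2^{-\tau}\text{ for all }i\}$.*

*Then $1+\varepsilon-f$ belongs to*

- *(i) $\mathcal Q_k$ for every $k\ge(mD\tau)^c/\sqrt\varepsilon$;*
- *(ii) $\mathcal Q_k$ for every $k\ge C\tau^2/\sqrt\varepsilon$;*
- *(iii) $\mathcal T_k$ for every $k\ge C\tau/\sqrt\varepsilon$.*

The accuracy is measured against the size of $f$ on $\mathcal S$. The size of $f$ elsewhere enters only through its logarithm.

Now let $\xi\in\mathbb R^d$ be a subvector of $\theta$, and let $\mathcal S_\xi$ be the corresponding projection of $\mathcal S$. Write an ellipsoid as $\{e\le1\}$, where $e(\xi)=(\xi-\mu)^{\mathsf T}E(\xi-\mu)$ and $E\succ0$. The order-$\kappa$ relaxation returns the ellipsoid $\mathcal E_\kappa$ of least volume with $1-e\in\mathcal Q_{2\kappa}$.

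A *pseudomoment functional* is a linear functional $L$ with $L(1)=1$ that is nonnegative on $\mathcal Q_{2\kappa}$. For a fixed shape $E_0\succ0$, the GRCC value and the exact Chebyshev value are
$$R_\kappa^2=\sup_L\min_\mu L\big(\|\xi-\mu\|_{E_0}^2\big),\qquad R^2=\min_\mu\max_{\xi\in\mathcal S_\xi}\|\xi-\mu\|^2_{E_0}.$$

**Corollary 2 (Tight Enclosures).** *Let the $g_i$ be integer polynomials, with $D,\tau,\varepsilon$ as in Theorem 1. Suppose that $\mathcal S_\xi$ lies in no hyperplane. For suitable $c=c(n)$ and $C=C(n,m,D)$, let*
$$\kappa\ge\min\{(mD\tau)^c,\ C\tau^2\}/\sqrt\varepsilon .$$
*Then $1+\varepsilon-e\in\mathcal Q_{2\kappa}$ for every ellipsoid $\{e\le1\}\supseteq\mathcal S_\xi$. Consequently,*
$$\mathrm{Vol}(\mathcal E_\kappa)\le(1+\varepsilon)^{d/2}\,\mathrm{Vol}(\mathrm{MEE}),\qquad R_\kappa^2\le(1+\varepsilon)R^2 .$$

For pose estimation with bounded translation, $n=12$ and $D=2$. The order is then polynomial in the number of keypoints and in their bit size.

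The next result allows real data and any number of measurements. Let the residuals in (SME) be polynomial maps, with $r_1(\theta)=\theta$ and $\beta_1=1$. Put $g_i=\beta_i^2-\|r_i\|^2$. Let $\|r_i\|_1$ be the sum of the norms of the components of $r_i$. Write $\mathcal S(\lambda)$ for the set obtained by multiplying every $\beta_i$, including $\beta_1$, by $\lambda$.

**Theorem 3 (Order and Signal-to-Noise Ratio).** *Fix $n$, a bound $D$ on the degrees of the residuals, and $0<\eta\le1$. There is $C=C(n,D,\eta)$ such that the following holds for every $N$. Suppose that $\mathcal S\ne\emptyset$, that $\varrho\ge2$ bounds every ratio $\|r_i\|_1/\beta_i$, and that $1/\varrho\le\varepsilon\le1$. If*
$$\kappa\ge C\log\varrho/\sqrt\varepsilon,$$
*then $1+\varepsilon-e\in\mathcal Q_{2\kappa}$ for every ellipsoid $\{e\le1\}\supseteq\mathcal S(1+\eta)_\xi$.*

These three results are proved in Appendix D.

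## 3. Construction of the Certificates

We first build a certificate with a denominator, and then remove the denominator. Removal costs only the logarithm of its norm, so exponentially large coefficients are affordable. We therefore say that $p$ has *size at most $K$* if $\deg p\le K$ and $\|p\|_1\le2^K$.

### 3.1 Sums of Squares That Depend on Parameters

A nonnegative univariate polynomial is the squared modulus of a complex polynomial. To use this in an induction on the dimension, we need the factorization to depend on the coefficients through polynomials of small size. An approximate version is enough.

For even $k\ge2$ and $a\in\mathbb R^k$, put $F_a(y)=y^k+\sum_{j<k}a_jy^j$. Call $a$ *admissible* if $F_a\ge0$ on $\mathbb R$ and $|a_j|\le2^k$ for all $j$.

**Lemma 4 (Parametric Factorization).** *There are SOS polynomials $W(a)$ and $G(a,y)$ of size $k^{O(1)}$, with $\deg_yG\le k$, such that for every admissible $a$:*

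- *$W(a)\ge1$;*
- *every coefficient of $y\mapsto W(a)F_a(y)-G(a,y)$ has absolute value at most $W(a)/4$.*

The roots of $F_a$ may be exponentially close to the real axis, which makes it costly to separate the two half-planes directly. We instead sort the roots along a tilted direction, comparing them in pairs with the rational sign function of Newman (1964). Sorting is symmetric in the roots, so its output is a rational function of $a$.

Let $\mathcal B_k$ be defined like $\mathcal Q_k$, with the constraints $1-\theta_1^2,\dots,1-\theta_n^2$. Then $\mathcal B_k\subseteq\mathcal Q_k$.

**Theorem 5 (Denominators of Polynomial Size).** *There is $c_n=2^{O(n)}$ such that the following holds for every integer $K\ge2$. If $p$ has size at most $K$ and $p\ge2^{-K}$ on $[-2,2]^n$, then some $\sigma\in1+\Sigma$ of size at most $K^{c_n}$ satisfies $\sigma p-1\in\mathcal B_{K^{c_n}}$.*

Both statements are proved in Appendix B.

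### 3.2 Combining the Constraints

Newman's function also detects a violation of size $2^{-\ell}$ at a degree polynomial in $\ell$. This lets us merge the constraints into one.

**Proposition 6 (Certificates with a Denominator).** *Let $D,\ell\ge2$ be integers. Let $g_1,\dots,g_m,h$ have degree at most $D$ and norm at most $2^\ell$. Suppose that*
$$\min\{g_1(\theta),\dots,g_m(\theta),-h(\theta)\}\le-2^{-\ell}\quad\text{for all }\theta\in\mathbb R^n.\tag{1}$$
*Then there is an identity $hs=1+t$ with $\|s\|_1\le2^K$ in each of the following forms:*

- *(i) $s,t\in\mathcal Q_K$ and $s\in\Sigma$, with $K=(mD\ell)^{c(n)}$;*
- *(ii) $s,t\in\mathcal Q_K$, with $K=C(n,m,D)\,\ell^2$;*
- *(iii) $s,t\in\mathcal T_K$, with $K=C(n,m,D)\,\ell$.*

**Corollary 7 (Hilbert's 17th Problem for Definite Forms).** *Let $p$ be a positive definite integer form in $n$ variables, of degree $D\ge2$ and norm at most $2^\tau$, where $\tau\ge2$. There is a nonzero SOS form $\sigma$ of degree at most $(D\tau)^{c(n)}$ such that $\sigma p$ is SOS.*

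The proofs are in Appendix C.

### 3.3 Removing the Denominator

Berr and Wörmann (2001) remove a denominator by multiplying with powers of the polynomial to be bounded. Using Chebyshev polynomials in place of powers gives the rate $1/\sqrt\varepsilon$.

**Lemma 8 (Removal).** *Suppose that $(1-f^2)s=1+t$, where $s,t\in\mathcal Q_K$, $\|s\|_1\le2^K$, $\deg f\le D$ and $K,D\ge1$. For $0<\varepsilon\le1$, we have $1+\varepsilon-f\in\mathcal Q_k$ with $k=O(DK/\sqrt\varepsilon)$. The same holds with $\mathcal T$ in place of $\mathcal Q$.*

The proof is in Appendix D.

## 4. Worst-Case Examples

Take $\theta=(x,y)$ and $\xi=x$, so that ellipsoids are intervals. Given $0<\varepsilon\le1/32$, let $a$ be the power of two with $2\varepsilon<a\le4\varepsilon$. Below, $c_0>0$ is an absolute constant. The two theorems are proved in Appendix E.

### 4.1 Quadratic Dependence on the Bit Size

**Theorem 9.** *Let $\tau$ be sufficiently large and $2^{-\tau/100}\le\varepsilon\le1/32$. There is $\delta>0$ such that the constraints*
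$$1-x^2-y^2\ge0,\qquad x\ge0,\qquad y\ge0,\qquad xy(x-a)-\delta\ge0\tag{2}$$
*can be scaled to integer polynomials of norm at most $2^\tau$, and the following holds. For $\kappa\le c_0\tau^2/\sqrt\varepsilon$, every interval certified by $\mathcal Q_{2\kappa}$ is more than $1+\varepsilon$ times as long as the MEE of $\mathcal S_\xi$.*

Near the origin, these constraints require $x\ge0$, $y\ge0$ and $xy<0$. A functional can imitate this impossible sign pattern up to a degree proportional to $\tau$. Its moments at that degree are only $2^{-\Omega(\tau^2)}$, so a small true measure on $\mathcal S$ hides the defect for much longer.

### 4.2 Logarithmic Dependence on the Noise

**Theorem 10.** *Let $\beta>0$ be sufficiently small and $\beta^{1/12}\le\varepsilon\le1/32$. Let $\mathcal S$ be given by the unit ball and the single measurement*
$$|r|\le\beta,\qquad r=y^2-x^2(x-a)(\tfrac12-x)+3\beta .$$
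*For $\kappa\le c_0\log(1/\beta)/\sqrt\varepsilon$, every interval certified by $\mathcal T_{2\kappa}$ is more than $1+\varepsilon$ times as long as the MEE of $\mathcal S(2)_\xi$.*

Here we may take $\varrho=3/\beta$, so Theorem 3 is sharp in this range. When $\beta$ is a power of two, the data have bit size $O(\log(1/\beta))$. Hence Theorem 1(iii) is sharp as well.

### 4.3 Dependence on the Number of Constraints

Some power of $m$ is needed in Corollary 2. Take $n=1$ and the constraints $1-x^2\ge0$ and $(Mx-j)^2-1\ge0$ for $j=0,\dots,M$. Then $\mathcal S=[-1,-1/M]$ and $\tau=O(\log M)$.

For $\deg q\le\kappa$, expansion in Legendre polynomials gives $\max_{[0,1]}q^2\le(\kappa+1)^2\int_0^1q^2$. Splitting the integral at $|Mx-j|=2$ gives
$$\int_0^1\big((Mx-j)^2-1\big)q^2\ \ge\ \Big(3-\frac{16(\kappa+1)^2}{M}\Big)\int_0^1q^2 .$$
Thus integration over $[0,1]$ is a pseudomoment functional whenever $(\kappa+1)^2\le M/6$. At these orders, every certified interval contains the point $1/2$.

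## 5. Conclusions

In fixed dimension, the hierarchy of enclosing ellipsoids becomes tight at an order polynomial in the input size and the inverse accuracy, including for nonconvex and singular sets. The results concern growth rates. Our exponent $c(n)$ is exponential in $n$, and the constants $C$ come from the general Positivstellensatz, so the bounds do not explain the success of orders two and three in practice. We also bound the size of the semidefinite programs rather than the bit cost of solving them. We do not know whether $c(n)$ can be made polynomial in $n$.

## Appendix A. Preliminaries

**Bounded polynomials.** Telescoping gives $1-\theta^{2\alpha}\in\mathcal B_{2|\alpha|}$. Also $2(1\pm\theta^\alpha)=(1\pm\theta^\alpha)^2+(1-\theta^{2\alpha})$. Summing over monomials,
$$\|p\|_1\pm p\in\mathcal B_{2\deg p}.\tag{A1}$$

**Univariate polynomials.** A polynomial that is nonnegative on $\mathbb R$ is SOS. A polynomial of degree $j$ that is nonnegative on $[u_1,u_2]$ equals $\sigma\cdot(u-u_1)+\sigma'\cdot(u_2-u)$, with $\sigma,\sigma'$ SOS of degree at most $j$ (Markov–Lukács).

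**Positivstellensatz** (Stengle, 1974; for the degree bound, Lombardi et al., 2020). Suppose that $h>0$ on $\{u_1\ge0,\dots,u_m\ge0\}$. Then $hs=1+t$, where $s$ and $t$ are SOS combinations of products of the $u_i$. The degrees of all terms are bounded in terms of $n$, $m$ and the degrees of the data.

**Separation bound** (Jeronimo et al., 2013). Let a nonempty compact set in $\mathbb R^n$ be given by $m$ non-strict integer polynomial inequalities of degree at most $D$ and norm at most $2^\tau$, with $D,\tau\ge2$. Let $p$ be another such polynomial. If the minimum of $p$ on the set is nonzero, its absolute value is at least $2^{-D^{O(n)}(\tau+\log m)}$.

**Newman's function.** For positive integers $M$ and $b$, put
$$P(u)=\prod_{j=-M}^{M}(u+2^j)^{2b},\qquad\Delta(u)=P(u)+P(-u),\qquad\phi(u)=\frac{P(u)-P(-u)}{\Delta(u)}.$$
The polynomial $P$ is a square with positive coefficients. It has degree $O(bM)$ and norm $2^{O(bM^2)}$.

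If $\operatorname{Re}u\ge0$, comparing factors gives $|P(u)|\ge P(0)=1$ and $|P(-u)|\le|P(u)|$. In particular, $\Delta\ge1$ on $\mathbb R$. Moreover, for $0<\alpha\le1$,
$$|P(-u)|\le2^{-\alpha b}|P(u)|\quad\text{if }\operatorname{Re}u\ge\alpha|u|\text{ and }2^{-M}\le|u|\le2^M.\tag{A2}$$
To see this, choose $v=2^j$, with $|j|\le M$, within a factor two of $|u|$. Then
$$\frac{|v-u|^2}{|v+u|^2}=1-\frac{4v\operatorname{Re}u}{|v+u|^2}\le1-\frac{8\alpha}9\le2^{-\alpha}.$$

## Appendix B. Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** Put $\delta=1/(6k^2)$. Use Newman's function with $M=C_1k^3$ and $b=M^2$, where $C_1$ is a large absolute integer.

*Step 1: a list of candidate factors.* There are $k^3$ candidates, indexed by $\nu=(\zeta,\omega)$ with
$$\zeta\in\{j\delta/(2k)\mid1\le j\le k\},\qquad\omega\in\{e^{\pi\mathrm ij/k^2}\mid1\le j\le k^2\}.$$
Fix $\nu$, and let $z_1,\dots,z_k$ be the roots of $F_a+\zeta$. Let $\Lambda_1,\dots,\Lambda_k$ be the Lagrange basis polynomials for the nodes $2j-k-1$, $1\le j\le k$. Define
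$$Z_j=\sum_iz_i\,\Lambda_j\Big(\sum_l\phi\big(\omega(z_i-z_l)\big)\Big),\qquad B=\prod_{i,l}\Delta\big(\omega(z_i-z_l)\big)^k .$$
Both $B$ and $BZ_j$ are symmetric polynomials in the roots, of degree $k^{O(1)}$. They are therefore complex polynomials in $a$ of degree $k^{O(1)}$.

For $a$ in the complex unit polydisc, the roots have modulus at most $3$. So these polynomials are bounded there by $2^{k^{O(1)}}$. By Cauchy's estimates, they have size $k^{O(1)}$.

From now on $a$ and $y$ are real. Then $|B|^2\operatorname{Im}Z_j$ is a real polynomial in $a$. Put $\chi_j=(1+\phi(\operatorname{Im}Z_j))/2$. Let $V_\nu(a,y)$ be the part of degree at most $k/2$ in $y$ of
$$\prod_{j=1}^k\big(1-\chi_j+\chi_j(y-Z_j)\big).$$
Then
$$B_\nu=B^k|B|^{2k\deg P}\prod_j\Delta(\operatorname{Im}Z_j)\qquad\text{and}\qquad N_\nu=B_\nu V_\nu$$
are complex polynomials of size $k^{O(1)}$.

*Step 2: some candidate is accurate.* Fix an admissible $a$. The polynomial $F_a$ has at most $k-1$ complex critical values, and the $k$ choices of $\zeta$ are $\delta/(2k)$ apart. So some $\zeta$ satisfies $|F_a(w)+\zeta|\ge\delta/(4k)$ at every critical point $w$. For this $\zeta$, counting critical points with multiplicity,
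$$\prod_{i\ne l}|z_i-z_l|=k^k\prod_{F_a'(w)=0}|F_a(w)+\zeta|\ge\big(\delta/(4k)\big)^{k-1}.$$
All roots have modulus at most $2^{k+1}$. Hence any two are at distance at least $2^{-O(k^3)}$. Since $F_a+\zeta>0$, the roots are nonreal and come in conjugate pairs. Thus also $|\operatorname{Im}z_i|\ge2^{-O(k^3)}$.

For each unordered pair $i\ne l$, at most one choice of $\omega$ puts $\omega(z_i-z_l)$ at an angle less than $\pi/(2k^2)$ from the imaginary axis. There are fewer than $k^2$ pairs. So some $\omega$ satisfies
$$|\operatorname{Re}\omega(z_i-z_l)|\ge|z_i-z_l|/k^2\quad\text{for all }i,l.$$
Call this $\nu=(\zeta,\omega)$ *good* for $a$, and number the roots by increasing $\operatorname{Re}\omega z_i$.

By (A2), $\phi(\omega(z_i-z_l))$ is within $2^{2-M}$ of $\operatorname{sign}(i-l)$. The sum over $l$ is therefore within $k2^{2-M}$ of $2i-k-1$. It follows that
$$|Z_j-z_j|\le2^{O(k^2)-M},$$
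with an implied constant independent of $C_1$.

For large $C_1$, $\operatorname{Im}Z_j$ has the sign of $\operatorname{Im}z_j$ and modulus in $[2^{-M},2^M]$. By (A2), $\chi_j$ is within $2^{-M}$ of the indicator of $\operatorname{Im}z_j>0$. So the coefficients of $V_\nu$ are within $2^{O(k^2)-M}$ of those of $\prod_{\operatorname{Im}z_j>0}(y-z_j)$. The squared modulus of this product is $F_a+\zeta$, and $\zeta\le\delta/2$. Hence, for large $C_1$, the coefficient vector of $F_a-|V_\nu|^2$ has Euclidean norm at most $\delta$.

Also $|\Delta(\omega(z_i-z_l))|\ge1/2$ for all $i,l$. This gives $|B_\nu(a)|\ge2^{-k^{O(1)}}$. Multiply all the $B_\nu$ and $N_\nu$ by one constant $2^{k^{O(1)}}$, so that $|B_\nu(a)|\ge1$ whenever $\nu$ is good for $a$.

*Step 3: averaging.* Let $E_\nu=|B_\nu|^2F_a-|N_\nu|^2$. Let $R_\nu(a)$ be $\delta^2$ plus the sum of the squares of the coefficients of $E_\nu$ in $y$. Put
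$$W_0=\sum_\nu\frac{|B_\nu|^4}{R_\nu},\qquad G_0=\sum_\nu\frac{|B_\nu|^2|N_\nu|^2}{R_\nu}.$$
For admissible $a$, a good index has $R_\nu\le2\delta^2|B_\nu|^4$. Hence $W_0\ge1/(2\delta^2)\ge16k^3$.

By Cauchy–Schwarz, each coefficient of $W_0F_a-G_0=\sum_\nu|B_\nu|^2E_\nu/R_\nu$ has absolute value at most
$$\sum_\nu\frac{|B_\nu|^2}{\sqrt{R_\nu}}\le\sqrt{k^3W_0}\le\frac{W_0}4 .$$
Multiply $W_0$ and $G_0$ by $\prod_\nu(R_\nu/\delta^2)$, which is at least $1$. The results $W$ and $G$ are SOS polynomials of size $k^{O(1)}$ with the required properties. ∎

**Proof of Theorem 5.** We use induction on $n$. For $n=0$, take $\sigma=2^K$. Otherwise write $\theta=(x,y)$ with $y\in\mathbb R$, and put
$$k=8K,\qquad\lambda=(4K+2)2^K,\qquad v=\sum_{i=0}^{4K}y^{2i},\qquad F=\lambda p+y^k-(4K+2).$$
Then $F=F_{a(x)}(y)$ for a polynomial map $a(x)$, and
$$\lambda p=(F+v)+(1-y^k)+(4K+1-v).\tag{B1}$$
The last two terms lie in $\mathcal B_k$.

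The vector $a(x)$ is admissible for $x\in[-2,2]^{n-1}$. For $|y|\le2$, the choice of $\lambda$ gives $F\ge0$. For $|y|\ge2$, we have $|p|\le2^K|y|^K$, so $F\ge y^{8K}-(8K+4)|y|^{3K}\ge0$. Finally, $|a_j(x)|\le(8K+4)8^K\le2^k$.

Substitute $a(x)$ in Lemma 4, and write $WF-G=\sum_{j\le k}e_j(x)y^j$. For each odd $j=2i+1$, use the identity
$$e_jy^j+\frac W4(y^{2i}+y^{2i+2})=\Big(\frac W8+\frac{e_j}4\Big)y^{2i}(1+y)^2+\Big(\frac W8-\frac{e_j}4\Big)y^{2i}(1-y)^2 .$$
After these terms are taken from $Wv+\sum_je_jy^j$, the remaining coefficient of each $y^{2i}$ is at least $W/4$ on the cube. Therefore
$$W(F+v)=G+\sum_lh_l(x)\,q_l(y)^2.\tag{B2}$$
There are $O(K)$ terms, and one of the $q_l$ equals $1$. Each $h_l$ has size $K^{O(1)}$ and is at least $1/16$ on $[-2,2]^{n-1}$.

By induction there are $\sigma_l\in1+\Sigma$ with $\sigma_lh_l\in1+\mathcal B$, where we omit the degree subscript. Let $\pi=\prod_l\sigma_l$. Then $\pi h_l\in1+\mathcal B$ for every $l$. By (B1) and (B2), the SOS polynomial $\sigma'=\lambda\pi W$ satisfies $\sigma'p-1\in\mathcal B$.

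Take $\sigma=1+(1+\|p\|_1)\sigma'$. By (A1),
$$\sigma p-1=(p+\|p\|_1)+(1+\|p\|_1)(\sigma'p-1)\in\mathcal B .$$
The size of $\sigma$ and all degrees are at most $K^{c_n}$, where $c_n\le C_2c_{n-1}+C_2$ for an absolute constant $C_2$. ∎

## Appendix C. Proofs of Proposition 6 and Corollary 7

**Proof of (i).** Put $g_{m+1}=-h$. Use Newman's function with $M=b=2\ell+D+m+2$, and let $w(u)=P(-u)/\Delta(u)\in[0,1]$. On $[-2,2]^n$ we have $|g_i|\le2^{\ell+D}$.

For $u\le0$, we have $uw(u)\le u/2$. For $0\le u\le2^{\ell+D}$, we have $uw(u)\le2^{-\ell-m-2}$. The second bound is immediate for $u\le2^{-M}$, and follows from (A2) otherwise. By (1),
$$-\sum_{i=1}^{m+1}g_i\,w(g_i)\ge2^{-\ell-1}-m2^{-\ell-m-2}\ge2^{-\ell-2}\quad\text{on }[-2,2]^n .$$
Multiply by $\prod_i\Delta(g_i)\ge1$. We obtain a polynomial
$$p=-\sum_{i=1}^{m+1}\pi_ig_i,\qquad\pi_i=P(-g_i)\prod_{j\ne i}\Delta(g_j)\in\Sigma .$$
It has size $(mD\ell)^{O(1)}$ and is at least $2^{-\ell-2}$ on the cube. Take $\sigma$ from Theorem 5. Then $hs=1+t$ holds with
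$$s=\sigma\pi_{m+1},\qquad t=(\sigma p-1)+\sum_{i\le m}\sigma\pi_ig_i .\qquad∎$$

**Proof of (iii).** In this part and the next, constants depend on $n,m,D$.

For $0<\delta\le1$, let $X_\delta$ be the set of tuples $(g_2,\dots,g_m,h)$ of degree at most $D$ and norm at most $1/\delta$ that satisfy (1) with $\delta$ in place of $2^{-\ell}$. This set is compact. Put $\hat g_i=g_i+\delta/2$.

For each tuple in $X_\delta$, we have $h>0$ wherever all $\hat g_i\ge0$. The Positivstellensatz gives $hs=1+t$, with $s,t$ SOS combinations of products of the $\hat g_i$, and with degrees bounded by a constant $K_0$.

For a nearby tuple, the same SOS multipliers give $hs=1+t+e$, where $e$ has small norm and degree at most $K_0+D$. Apply (A1) after rescaling the ball $\{\hat g_1\ge0\}$. It shows that $1+2e\in\Sigma+\hat g_1\Sigma$, with degrees at most $K_1=2(K_0+D)$. Hence
$$h\cdot2s=1+\big(2t+(1+2e)\big)$$
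is an exact identity of the required kind for the nearby tuple.

Let $\Gamma(\delta)$ be the supremum over $X_\delta$ of the infimum of $\|s\|_1$ among such identities with degree bound $K_1$. Set it to zero if $X_\delta$ is empty. By compactness and the previous paragraph, $\Gamma(\delta)$ is finite. By Tarski–Seidenberg, $\Gamma$ is semialgebraic. It therefore grows at most polynomially in $1/\delta$ (Bochnak et al., 1998, Section 2.6).

Taking $\delta=2^{-\ell}$ gives an identity of bounded degree with $\|s\|_1\le2^{O(\ell)}$. Expanding the products of the $\hat g_i$ shows that $s,t\in\mathcal T_{O(1)}$. ∎

**Proof of (ii).** Keep $\delta=2^{-\ell}$ and the identity just obtained. We construct $q\in1+\Sigma$, of degree $O(\ell)$ and norm $2^{O(\ell^2)}$, such that
$$q\prod_{i\in I}\hat g_i\in\mathcal Q_{O(\ell)}\quad\text{for every }I\subseteq\{1,\dots,m\}.\tag{C1}$$
Then $h\cdot(qs)=1+(q-1+qt)$ proves (ii).

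Use Newman's function with $M=\ell+1$ and $b=m$. Put
$$\Pi=\prod_i\Delta(\hat g_i),\qquad V_i=2P(-\hat g_i)\prod_{j\ne i}\Delta(\hat g_j)\in\Sigma,\qquad H=\Pi-\sum_iV_i .$$
By (A2), $\Delta(u)-2mP(-u)\ge0$ on $[2^{-M},2^M]$. We have $\hat g_i-2^{-M}=g_i$, and $2^M-\hat g_i\in\mathcal Q_{2D}$ by (A1). The Markov–Lukács representation gives $\Pi-mV_i\in\mathcal Q_{O(\ell)}$. Averaging over $i$ gives $H\in\mathcal Q_{O(\ell)}$.

Write $P(u)-P(-u)=uA(u)$. The polynomial $A$ is even, has nonnegative coefficients, and satisfies $A(0)\ge1$. Thus $q_i=A(\hat g_i)\prod_{j\ne i}\Delta(\hat g_j)$ lies in $1+\Sigma$, and
$$q_i\hat g_i=\Pi-V_i=H+\sum_{j\ne i}V_j\in\Sigma+H\Sigma .$$
The cone $\Sigma+H\Sigma$ is closed under multiplication. So $q=\prod_iq_i$ satisfies (C1). Its degree and norm are as claimed, since $\deg P=O(\ell)$ and $\|P\|_1=2^{O(\ell^2)}$. ∎

**Proof of Corollary 7.** Take $g_2=-g_1$ and $h=p$. By the separation bound on the unit sphere and homogeneity, (1) holds with $\ell=D^{O(n)}\tau$. Part (i) gives $ps=1+\sigma_0$ on the sphere, with $s,\sigma_0\in\Sigma$.

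Average this identity over $\theta\mapsto-\theta$. Each square becomes the sum of the squares of its even and odd parts. Now substitute $\theta/\|\theta\|$ and clear the even powers of $\|\theta\|$. This gives the required identity of forms. Its multiplier is nonzero because $1+\sigma_0>0$. ∎

## Appendix D. Proofs of Lemma 8 and the Upper Bounds

**Proof of Lemma 8.** The Chebyshev polynomials satisfy $T_j^2+(1-u^2)U_{j-1}^2=1$. Put $\psi=U_{j-1}^2$. Evaluating at $f$ and multiplying by $s$ gives
$$s-\psi(f)=s\,T_j(f)^2+t\,U_{j-1}(f)^2\in\mathcal Q_{K+2jD}.$$
Let $u_0=1+\varepsilon$. Since $U_{j-1}(u_0)\ge\frac12(1+\sqrt\varepsilon)^{j-1}$, some $j=O(K/\sqrt\varepsilon)$ with $j\ge2$ has $\psi(u_0)\ge2^K$. Then $\psi(u_0)-s\in\mathcal Q_{2K}$ by (A1).

All roots of $\psi$ lie in $(-1,1)$, so $\psi$ is convex and increasing to the right of its largest root. Its tangent at $u_0$ lies below it there, and is nonpositive further left. Since $\psi\ge0$, the polynomial
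$$\sigma(u)=\psi(u)-\psi(u_0)+\psi'(u_0)(u_0-u)$$
is nonnegative on $\mathbb R$, hence SOS. Finally,
$$\psi'(u_0)(u_0-f)=\sigma(f)+\big(\psi(u_0)-s\big)+\big(s-\psi(f)\big),$$
and $\psi'(u_0)>0$. The proof for $\mathcal T$ is identical. ∎

**Proof of Theorem 1.** Assume (b). Put $f_0=f/(1+\varepsilon/3)$ and $h=1-f_0^2$. Wherever all $g_i\ge-2^{-\tau}$, we have $h\ge\varepsilon/4$. So Proposition 6 applies with degree $2D$ and $\ell=2\tau+2$. Lemma 8 then certifies $1+\varepsilon/3-f_0$ within each of the three degree bounds. The result follows because $(1+\varepsilon/3)^2\le1+\varepsilon$.

Assume (a), and let $\gamma=2^{-\tau-4}$. Round $f$ to a polynomial $\tilde f$ with dyadic coefficients of $O(\tau+n+D)$ bits, so that $|f-\tilde f|\le\gamma$ on $[-2,2]^n$. Consider the compact set
$$\{(\theta,u)\mid0\le u\le1,\ \ g_i(\theta)+u\ge0\text{ for all }i,\ \ \tilde f(\theta)^2\ge(1+2\gamma)^2\}.$$
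It contains no point with $u=0$. By the separation bound, $u>2^{-\ell}$ on this set for some integer $\ell>\tau$ with $\ell\le D^{O(n)}(\tau+\log m)$.

Hence $|f|\le1+3\gamma$ wherever all $g_i\ge-2^{-\ell}$. Apply case (b) to $f/(1+3\gamma)$, with $\ell$ in place of $\tau$ and $\varepsilon/2$ in place of $\varepsilon$. This suffices because $(1+3\gamma)(1+\varepsilon/2)\le1+\varepsilon$. ∎

The next two proofs use one observation. Suppose that $\{e\le1\}$ contains a ball of radius $\rho\le1$ about a point $\xi_0$ with $\|\xi_0\|\le1$. Then $E\preceq\rho^{-2}I$ and $e(\xi_0)\le1$. Expanding about $\xi_0$ gives
$$\|e\|_1\le C(n)\rho^{-2}.\tag{D1}$$

**Proof of Corollary 2.** The maximum of $\det(\xi_1-\xi_0,\dots,\xi_d-\xi_0)^2$ over $\mathcal S^{d+1}$ is nonzero. By the separation bound, $\mathcal S_\xi$ contains the vertices of a simplex of volume at least $2^{-\tau'}$, where $\tau'=D^{O_n(1)}(\tau+\log m)$.

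This simplex lies in the unit ball, so its inradius is at least $2^{-\tau'}/C(n)$. By (D1), every enclosing ellipsoid has $\|e\|_1\le2^{O_n(\tau')}$. Apply Theorem 1(a) to $f=e$, with $\tau$ enlarged accordingly.

For the volume bound, take $e$ to define the MEE. Then $e/(1+\varepsilon)$ is feasible at order $\kappa$. For the GRCC bound, take $e$ to define the smallest ellipsoid of shape $E_0$, and apply any pseudomoment functional to $1+\varepsilon-e$. ∎

**Proof of Theorem 3.** Constants depend on $n,D,\eta$. Put $\rho_i=\|r_i\|^2/\beta_i^2\in\Sigma$.

We first select a bounded number of constraints. Write $r_i/\beta_i=A_i[\theta]_D$, where $[\theta]_D$ is the vector of monomials of degree at most $D$. Consider the seminorm $v\mapsto\max_i\|A_iv\|$, modulo its kernel. Take a sufficiently fine net of its unit sphere, in the metric of this norm, and keep a maximizing index for each net point. A volume estimate bounds the size of the net by a constant. We obtain a set $I\ni1$ of bounded size $m_0$ such that
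$$\max_i\rho_i\le(1+\eta)\max_{i\in I}\rho_i\quad\text{on }\mathbb R^n .$$

Choose a constant integer $p\ge m_0+1$ with $(1+\eta)^p\ge m_0+1$, and put
$$H=\sum_{i\in I}(1-\rho_i^p)=\sum_{i\in I}(1-\rho_i)(1+\rho_i+\dots+\rho_i^{p-1})\in\mathcal Q_{O(1)} .$$
Then $\{H\ge-1\}\subseteq\mathcal S(1+\eta)$ and $\|H\|_1\le\varrho^{O(1)}$. Since $\rho_1=\|\theta\|^2$,
$$p(4-\|\theta\|^2)-H=(\rho_1-1)^2\sum_{j=0}^{p-2}(p-1-j)\rho_1^j+\sum_{i\in I\setminus\{1\}}\rho_i^p+(3p+1-m_0)\in\Sigma .$$
Thus every SOS combination of products of $4-\|\theta\|^2$ and $H$ lies in $\Sigma+H\Sigma$. It therefore lies in $\mathcal Q$, with its degree increased by at most a constant.

The set $\mathcal S(1+\eta)$ contains a ball of radius $\Omega(1/\varrho)$ about any point of $\mathcal S$. By (D1), $\|e\|_1=O(\varrho^2)$. Now apply Theorem 1(b)(iii) in the variable $\theta/2$, with the two constraints $1-\|\theta\|^2/4$ and $H$, and with $\tau=O(\log\varrho)$. ∎

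## Appendix E. Proofs of Theorems 9 and 10

If $L$ is a pseudomoment functional and $1-e\in\mathcal Q_{2\kappa}$, then $e(L(x))\le L(e)\le1$. So every certified interval contains $L(x)$ as well as $\mathcal S_\xi$. The same holds for $\mathcal T_{2\kappa}$.

Recall that $a\le1/8$. Let $\nu$ be the uniform probability measure on $J=[2a,3/8]$. Every complex univariate polynomial $q$ of degree at most $j$ satisfies
$$\max_{z\in\mathbb C,\ |z|\le a}|q(z)|^2\le a^{-1}e^{C_3j\sqrt a}\int|q|^2\,d\nu,\tag{E1}$$
with an absolute constant $C_3$.

Indeed, expansion in Legendre polynomials gives $\max_J|q|^2\le(j+1)^2\int|q|^2d\nu$, and $(j+1)^2\le a^{-1}e^{2j\sqrt a}$. When $J$ is rescaled to $[-1,1]$, the point $z$ becomes a point $w$ within $O(a)$ of $-1$. Bernstein's inequality bounds the growth from $J$ to $z$ by $|w+\sqrt{w^2-1}|^j=e^{O(j\sqrt a)}$.

**Proof of Theorem 9.** Put $k=\lfloor\tau/70\rfloor$, $\lambda=16^{-2(4k+3)}$ and $\delta=a\lambda^2/4$. For large $\tau$ we have $a\ge2^{-k}$. After division by $\delta$, the last constraint in (2) has integer coefficients and norm at most $2^{65k+52}\le2^\tau$.

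*A functional near the origin.* For $\gamma\in\mathbb N^2$, let
$$w_\gamma=\lambda^{\gamma_1+\gamma_2}16^{\gamma_1^2+\gamma_2^2},\qquad\chi_\gamma=(-1)^{\gamma_1\gamma_2}.$$
Define $L_0(\theta^\gamma)=\chi_\gamma w_\gamma$ for monomials of degree at most $2k+3$, and $L_0(\theta^\gamma)=0$ for all others. We have
$$w_{\alpha+\alpha'+\gamma}=16^{-\|\alpha-\alpha'\|^2}\sqrt{w_{2\alpha+\gamma}\,w_{2\alpha'+\gamma}},\qquad\sum_{u\in\mathbb Z^2\setminus\{0\}}16^{-\|u\|^2}<\frac12 .$$
Let $q=\sum_\alpha q_\alpha\theta^\alpha$ have degree at most $k$, and put $A_\gamma=\sum_\alpha q_\alpha^2w_{2\alpha+\gamma}$. For $\gamma_1+\gamma_2\le3$, diagonal dominance gives
$$|L_0(\theta^\gamma q^2)-\chi_\gamma A_\gamma|\le A_\gamma/2 .$$
Thus $L_0$ is nonnegative on $q^2$, $xq^2$ and $yq^2$.

Comparing weights gives $A_{20},A_{02}\le\lambda A_{00}$ and $A_{11}\ge\lambda^2A_{00}$. Therefore
$$L_0\big((1-x^2-y^2)q^2\big)\ge(\tfrac12-3\lambda)A_{00}\ge0,$$
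$$L_0\big((x^2y-axy-\delta)q^2\big)\ge\tfrac12A_{21}+\tfrac a2A_{11}-\tfrac32\delta A_{00}\ge0 .$$

*Higher degrees.* Now let $\deg q\le\kappa$. Let $q'$ and $\bar q$ be the parts of $q$ of degree at most $k$ and at most $2k+3$, respectively. Let $g$ be $1$ or a constraint in (2), so that $\|g\|_1\le3$.

We have $L_0(gq^2)=L_0(g\bar q^2)$ and $L_0(gq'^2)\ge0$. The polynomial $g(\bar q^2-q'^2)$ has norm at most $3\|\bar q\|_1^2$, and all its monomials have degree greater than $k$. On such monomials, $|L_0|\le\lambda^{k/2}\le2^{-16k^2}$. Hence
$$L_0(gq^2)\ge-3\cdot2^{-16k^2}\|\bar q\|_1^2 .$$
Cauchy's estimates and (E1), used in each variable, give
$$\|\bar q\|_1^2\le(2k+4)^4a^{-4k-8}e^{2C_3\kappa\sqrt a}\int q^2\,d\nu^{\otimes2}.$$
For large $k$, it follows that
$$L_0(gq^2)\ge-2^{-10k^2}e^{2C_3\kappa\sqrt a}\int q^2\,d\nu^{\otimes2}.$$

*Adding a true measure.* On $J^2$ we have $g\ge a^3$. Define
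$$L(p)=\frac{L_0(p)+a^2\int p\,d\nu^{\otimes2}}{1+a^2}.$$
Since $a^5\ge2^{-5k}$, we get $L(gq^2)\ge0$ whenever $2C_3\kappa\sqrt a\le k^2$. This covers all $\kappa\le c_0\tau^2/\sqrt\varepsilon$. So $L$ is a pseudomoment functional, and $L(x)\le16\lambda+a^2\le a/2$.

The constraints (2) force $\mathcal S_\xi\subseteq[a,1]$. Every certified interval is therefore longer than the MEE by at least $a/2>\varepsilon$. The MEE has length at most $1$, which proves the theorem. ∎

**Proof of Theorem 10.** Put $h(x)=x^2(x-a)(\frac12-x)-3\beta$, so that $r=y^2-h$. On $\mathcal S(2)$ we have $h\ge-2\beta$. Hence $\mathcal S(2)_\xi\subseteq[a,1/2]$.

Every polynomial $p$ reduces modulo $r$ to a unique $u(x)+yv(x)$. Define
$$L(p)=\frac{u(0)+a^2\int u\,d\nu}{1+a^2}.$$
The measurement constraint $\beta^2-r^2$ reduces to the constant $\beta^2$. The ball constraint reduces to $1-x^2-h$, which lies in $[1/2,2]$ on $\{0\}\cup J$. To prove that $L\ge0$ on $\mathcal T_{2\kappa}$, it therefore suffices to check $L(wq^2)\ge0$ for $w\in\{1,\,1-x^2-h\}$ and $\deg q\le\kappa$.

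If $q$ reduces to $u+yv$, then $\deg v\le2\kappa$, and $q^2$ reduces to $u^2+hv^2+2yuv$. We have $h(0)=-3\beta$, and $h\ge a^3/4$ on $J$ for small $\beta$. By (E1),
$$(1+a^2)L(wq^2)\ge-6\beta v(0)^2+\frac{a^5}8\int v^2d\nu\ge\Big(\frac{a^5}8-\frac{6\beta}ae^{2C_3\kappa\sqrt a}\Big)\int v^2d\nu .$$
Since $a^6\ge\sqrt\beta$, this is nonnegative for $\kappa\le c_0\log(1/\beta)/\sqrt\varepsilon$.

Every certified interval thus contains $L(x)\le a/4$. It also contains $x_1=1/2-a/4$, because $h(x_1)\ge0$ and $(x_1,\sqrt{h(x_1)})\in\mathcal S$. Its length is at least
$$(1-a)/2\ge(1+a)(1/2-a).$$
Since $a>\varepsilon$, the theorem follows. ∎

## Appendix F. Related Work

**Enclosures.** Nie and Demmel (2005) introduced the hierarchy of ellipsoids, and Eldar et al. (2008) the first-order relaxed Chebyshev center. Tang et al. (2024) developed both for control and perception. Their convergence proof for the GRCC uses the degree bound of Nie and Schweighofer (2007).

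**Effective Positivstellensätze.** Schweighofer (2004) and Nie and Schweighofer (2007) gave general degree bounds with constants that depend on the constraints. Baldi and Mourrain (2023), Baldi et al. (2025) and Heijmans-Kuryatnikova et al. (2026) obtained polynomial bounds governed by Łojasiewicz inequalities. Taveira Blomenhofer et al. (2026) and Zhao and Gan (2026) study the optimal dependence on the positivity margin. Zhao and Gan also show that the constants must depend on the description of the set. Stengle (1996) already found the rate $\varepsilon^{-1/2}$, up to a logarithm, in a univariate example. We claim no novelty for the exponent of $\varepsilon$ alone.

**Hilbert's 17th problem.** The bound of Lombardi et al. (2020) covers all nonnegative polynomials and does not depend on their coefficients, but it is a tower of five exponentials. The bound of Reznick (1995) for definite forms grows with the ratio of the maximum to the minimum on the sphere, which can be exponential in $\tau$. Corollary 7 requires definiteness and is polynomial in $D$ and $\tau$ for fixed $n$.

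**Borrowed ideas.** The product $P$ is a variant of that of Newman (1964). Beigel et al. (1995) used such functions to merge threshold conditions, as we do in Appendix C. Lemma 8 adapts the argument of Berr and Wörmann (2001). The signs $\chi_\gamma$ in Appendix E come from the classical semiordering in which $x$ and $y$ are positive while $xy$ is negative; see Jacobi and Prestel (2001).

**Position of these results.** To our knowledge, the parametric factorization, the polynomial dependence on the full input size in fixed dimension, and the matching rates $\tau^2/\sqrt\varepsilon$ and $\tau/\sqrt\varepsilon$ are new.
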